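# THE APPROXIMABILITY OF CLUSTERING ON EVERY COST DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the division of cost among the optimal clusters governs the approximability of $(k,z)$-clustering, which includes $k$-median and $k$-means. Let $w_1\ge\dots\ge w_k$ be the clusters' shares of the optimal cost, and let $\phi_s$ be the largest overlap of $w$, beyond its first $s$ entries, with a uniform distribution. We give a $(1+O(\phi_s))$-approximation that runs in time $N^{s+O(1)}$ on any metric instance of size $N$. For every cost distribution, reducing this error by more than a constant factor is as hard as Gap-3SAT on $s$ variables. Under Gap-ETH, a family of cost distributions admits a polynomial-time approximation scheme if and only if $jw_j\to0$ uniformly. The previously known condition, that a constant number of clusters carry almost all the cost, is therefore not necessary. In particular, the classical Zipf law $w_j\propto1/j$ admits an approximation scheme, and its best polynomial-time ratio is $1+\Theta(\log\log k/\log k)$.

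## 1 INTRODUCTION

Center-based clustering summarizes a dataset by a small number of representatives. Given a set $X$ of $n$ points, $(k,z)$-clustering asks for a set $\mathcal C$ of at most $k$ centers minimizing $\mathrm{Cost}(X,\mathcal C)=\sum_{x\in X}\mathrm{dist}(x,\mathcal C)^z$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. In the discrete problem the centers come from a given set $T$. In the continuous problem they are arbitrary points of $\mathbb R^d$.

In Euclidean space, a $(1+\varepsilon)$-approximation can be found in time exponential in $k$ (Feldman et al., 2007). Unless P = NP, there is no polynomial-time approximation scheme (PTAS) for general $k$ (Guha & Khuller, 1999; Awasthi et al., 2015). However, the standard hard instances have many clusters of about the same cost, and real data need not look like this.

The paper *Clustering on Skewed Cost Distributions*, cited here as [CSCD], proposed to exploit this difference. It calls a dataset $(s,1-\varepsilon)$-skewed if its $s$ most expensive optimal clusters carry a $1-\varepsilon$ fraction of the cost. It gives a $(1+\varepsilon)$-approximation in time $(nk/\varepsilon)^{O(s+1/\varepsilon)}$ for $(s,1-\varepsilon^{z+1})$-skewed data, and for $(s,1-\varepsilon)$-skewed data when $z=1$. Its main example is Zipfian data, where the $j$-th cluster cost is proportional to $j^{-\alpha}$ up to constant factors, with $\alpha>1$.

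This leaves open which cost distributions make clustering tractable. The first undecided case is Zipf's law itself, $\alpha=1$. There it takes $k^{1-O(\varepsilon)}$ clusters to account for a $1-\varepsilon$ fraction of the cost, so the expensive centers cannot be enumerated. We answer the question for every distribution.

### 1.1 OUR CONTRIBUTIONS

An instance *has cost distribution* $w=(w_1\ge\dots\ge w_k)$ if, in some optimal clustering, the $j$-th most expensive cluster carries a $w_j$ fraction of the cost. Put $w_j=0$ for $j>k$. For an integer $s\ge1$, define the **flatness**

$$\phi_s(w)=\max_{M>s}\ \sum_{s<j\le M}\min\Big\{w_j,\frac1M\Big\}.$$

Throughout, $z\ge1$ is fixed, hidden constants may depend on $z$, and $N=n+|T|$.

**Theorem 1.1.** *There is a randomized algorithm for discrete $(k,z)$-clustering in any metric space that, given $s$, runs in time $|T|^s\,\mathrm{poly}(N)$. On every instance with cost distribution $w$, it returns a $(1+O(\phi_s(w)))$-approximation with probability at least $0.97$. The algorithm does not need to know $w$.*

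**Theorem 1.2.** *For continuous $(k,z)$-clustering in $\mathbb R^d$ and $\varepsilon\in(0,\frac12]$, a $(1+\varepsilon+O(\phi_s(w)))$-approximation can be found with probability at least $0.97$ in time $\tilde O(ndk)+(kd/\varepsilon)^{O(s\varepsilon^{-1}\log(1/\varepsilon))}$.*

Flatness is at most $\sum_{j>s}w_j$. So on $(s,1-\varepsilon)$-skewed data, Theorem 1.1 gives ratio $1+O(\varepsilon)$ for every $z$, with no $1/\varepsilon$ in the exponent. Flatness can also be small when this tail holds nearly all of the cost. The next theorem shows that it is the right quantity for each individual distribution.

**Theorem 1.3.** *There is a constant $\gamma>0$ such that the following holds for every cost distribution $w$ with rational entries.*

*(a) If $\phi_s(w)>0$, then Gap-3SAT on $s$ variables reduces to finding a $(1+\gamma\phi_s(w))$-approximation on discrete Euclidean instances with cost distribution $w$. The reduction takes time polynomial in $k$ and the common denominator of $w$.*

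*(b) Assume Gap-ETH. If $\kappa\ge1/\gamma$ and $w_\kappa>0$, then no algorithm finds a $(1+\gamma\kappa w_\kappa)$-approximation in time $O(N^{\gamma\kappa})$ on discrete metric instances with cost distribution $w$.*

**Corollary 1.4.** *Assume Gap-ETH, and let $\mathcal F$ be any family of rational cost distributions. Discrete metric $(k,z)$-clustering has a randomized PTAS on instances with cost distribution in $\mathcal F$ if and only if*

$$\lim_{j\to\infty}\ \sup_{w\in\mathcal F}\ jw_j=0 .$$

**Corollary 1.5.** *Discrete $(k,z)$-clustering on Zipfian data with a fixed exponent $\alpha\ge0$ behaves as follows.*

| Exponent | Algorithm | Matching lower bound |
|---|---|---|
| $\alpha>1$ | $1+\varepsilon$ in time $N^{O(\varepsilon^{-1/(\alpha-1)})}$ | exponent $\Omega(\varepsilon^{-1/(\alpha-1)})$ in general metrics, under Gap-ETH |
| $\alpha=1$ | $1+O\big(\frac{\log\log k}{\log k}\big)$ in time $\mathrm{poly}(N)$ | $1+\Omega\big(\frac{\log\log k}{\log k}\big)$ is NP-hard |
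| $\alpha<1$ | $O(1)$ in time $\mathrm{poly}(N)$ | $1+\Omega(1)$ is NP-hard |

For $\alpha>1$ and general $z$, the exponent in [CSCD] is $O(\varepsilon^{-(z+1)/(\alpha-1)}+1/\varepsilon)$. That algorithm is deterministic, while ours is randomized. Our lower bounds concern the discrete problem only.

The main ideas are as follows.

**Only one window of ranks is hard.** Compare a single-swap local optimum with the optimum, and suppose they disagree on about $m$ centers. Then the optimum can give up a small constant fraction of $m$ centers almost for free. These spare centers pay for a bicriteria $(1+\varepsilon)$-approximation of the $h$ most expensive clusters, where $h$ is a smaller constant fraction of $m$. Clusters on which the two solutions agree are already served well. What remains is $O(h)$ clusters of rank greater than $h$, and we lose a constant factor only on these. Under Zipf's law they carry an $O(1/\log k)$ share of the cost, whatever $m$ is.

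**Freezing most centers.** The algorithm cannot tell which local centers are wrong. It therefore lists the cheapest ways of removing a center, releases the centers on that list, and freezes the rest. A wrongly frozen center uses up part of the budget, but it also saves cost. We show that this saving pays for removing a listed center instead.

**Rounding with two accuracies.** One linear program chooses all the unfrozen centers. It may open $h$ centers at their true connection cost, and the others at $9^z$ times that cost. We round the first kind by oversampling and the second by a theorem of Harris et al. (2019).

**Hardness at many scales.** We place copies of a 3SAT gadget at different cost scales. Extra points make a center equally valuable in every copy. A solution then gains nothing by moving centers between copies, so the gaps of the copies add up.

Related work is discussed in Appendix A, and the proofs are in Appendices B–F.

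## 2 PRELIMINARIES

We assume that $2\le k\le|T|$ and that the optimal cost is positive. Operations on distances take unit time, and $\mathrm{dist}(x,\emptyset)=\infty$. Points may have positive weights, in which case all sums over points and counts of points are weighted. We use the standard inequality

$$(a+b)^z\le(1+\delta)a^z+O(\delta^{-z})\,b^z\qquad(a,b\ge0,\ 0<\delta\le1).\tag{1}$$

**Definition 2.1** (Reference clustering). *A reference clustering is a list $\mathcal C$ of $k$ centers, possibly with repetitions, and an assignment $x\mapsto c_x$ of points to entries of the list. We write $O_x=\mathrm{dist}(x,c_x)$. Its cluster costs are $W_1\ge\dots\ge W_k$, with $W_j=0$ for $j>k$. Its total cost is $W$, and its cost distribution is $w_j=W_j/W$.*

An optimal clustering may break ties between equally near centers in any way.

**Definition 2.2** (Window cost). *For an integer $B\ge2$, let $\mathrm{Win}_s(B)=\max_{i\ge s}\sum_{i<j\le Bi}W_j$.*

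**Lemma 2.3.** *Write $\phi=\phi_s(w)$.*

*(a) $\mathrm{Win}_s(B^t)\le t\,\mathrm{Win}_s(B)$ for every integer $t\ge1$.*

*(b) If $B\phi<1$, then $\mathrm{Win}_s(B)\le3\phi W$.*

*(c) If $0<\omega\le1$ and $jw_j\le\omega$ for all $j>s$, then $\phi\le\omega(1+\ln(1/\omega))$.*

We rely on the following rounding theorem.

**Theorem 2.4** (Harris et al., 2019; Corollary 2.6 and Theorem 2.8 of the arXiv version). *Let $y\in[0,1]^T$ satisfy $\sum_fy_f\le b$ for an integer $b$. In polynomial time one can sample $S\subseteq T$ with $|S|\le b$ such that, for all $x\in X$ and $\rho\ge0$,*

$$\Pr[\mathrm{dist}(x,S)\le9\rho]\ \ge\ \min\Big\{1,\sum_{f:\,\mathrm{dist}(x,f)\le\rho}y_f\Big\}.$$

Their statement has one radius per point. The form above follows by making a copy of $x$ for each of its distances to $T$.

In *Gap-3SAT*, the input is a 3-CNF formula on $v$ variables, each occurring in at most $\Delta$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\xi v$ clauses. This is NP-hard for suitable constants $\Delta\ge3$ and $\xi>0$ (Papadimitriou & Yannakakis, 1991; Arora et al., 1998). *Gap-ETH* asserts that, for suitable constants and some $\zeta>0$, no randomized algorithm solves it in time $O(2^{\zeta v})$ (Dinur, 2016; Manurangsi & Raghavendra, 2017).

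## 3 CORESET AND POTENTIAL CENTERS FOR THE CONTINUOUS PROBLEM

Two lemmas reduce the continuous problem to the discrete one. A weighted set is an $\varepsilon$-coreset of $X$ if it preserves the cost of every set of at most $k$ centers up to a factor $1\pm\varepsilon$. As observed in [CSCD], a slightly larger sensitivity sample also preserves the costs of individual clusters.

**Lemma 3.1.** *Fix an optimal clustering of $X\subset\mathbb R^d$. In time $\tilde O(ndk)+\mathrm{poly}(k,d,1/\varepsilon)$ one can sample a weighted set $X'\subseteq X$ of size $\mathrm{poly}(k,d,1/\varepsilon)$. With probability at least $0.99$, it is an $\varepsilon$-coreset, and the costs $W'_j$ of the optimal clusters restricted to $X'$ satisfy $\sum_j|W_j'-W_j|\le\varepsilon W$.*

A result of the next kind is due to Shenmaier (2022). We include a short proof for completeness.

**Lemma 3.2.** *Given $n\ge2$ points $X\subset\mathbb R^d$ and $\varepsilon\in(0,\frac12]$, one can list a set $T$ of $n^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ points with the following property. For every $c\in\mathbb R^d$, some $c'\in T$ satisfies $\|x-c'\|\le(1+\varepsilon)\|x-c\|$ for all $x\in X$.*

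## 4 THE WINDOW CLUSTERING ALGORITHM

Fix a reference clustering with centers in $T$ and an integer $B\ge200$. Set

$$\delta=1/B,\qquad\eta=\delta^{\lceil z\rceil+1},\qquad\beta=\eta^4,\qquad J=15/\eta .$$

The algorithm guesses a number $r\ge0$ of spare centers, which determines

$$m=3(r+1)/\eta,\qquad h=\lfloor\eta^9r\rfloor .$$

### 4.1 ROUNDING WITH TWO ACCURACIES

Suppose a set $G\subseteq T$ is already open. For integers $b,h\ge0$, define

$$\Psi(G,b,h)=\min_{\substack{\mathcal H,\mathcal M\subseteq T\\|\mathcal H|\le h,\ |\mathcal M|\le b}}\ \sum_{x\in X}\min\big\{\mathrm{dist}(x,G\cup\mathcal H),\ 9\,\mathrm{dist}(x,\mathcal M)\big\}^z .$$

The following program in nonnegative variables has value at most $\Psi(G,b,h)$. If $G$ is empty, we set $v_x=0$.

$$\begin{aligned}\min\ &\sum_x\Big(v_x\,\mathrm{dist}(x,G)^z+\sum_{f\in T}(a'_{xf}+9^za_{xf})\,\mathrm{dist}(x,f)^z\Big)\\ \text{s.t. }&v_x+\sum_f(a_{xf}+a'_{xf})\ge1,\quad a_{xf}\le y_f\le1,\quad a'_{xf}\le y'_f,\quad\sum_fy_f\le b,\quad\sum_fy'_f=h.\end{aligned}$$

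**Algorithm 1** ROUND$(G,b,h)$

1. Solve the program. If $h=0$, round $y$ by Theorem 2.4 and return the result.
2. For each $x$, let $T_x$ be the smallest ball around $x$ in $T$ with $y'$-mass at least $\beta$. Let $\rho_x$ be its radius.
3. In order of increasing radius, keep each ball that is disjoint from those kept so far. Put one center from each kept ball into a set $S'$.
4. Add to $S'$ a further $h/\beta^2$ independent samples from the distribution $y'/h$.
5. Round $\min\{1,y/(1-\beta)\}$ by Theorem 2.4. Return the result together with $S'$.

**Lemma 4.1.** *If $\Psi(G,b,h)$ is finite, then* ROUND *returns a set $S$ with*

$$|S|\le(1+2\beta)b+2h/\beta^2,\qquad\mathbb E\,\mathrm{Cost}(X,G\cup S)\le(1+O(\beta))\,\Psi(G,b,h).$$

*If $h=0$, then $|S|\le b$ and the expected cost is at most the value of the program.*

### 4.2 PAIRING A LOCAL OPTIMUM WITH THE REFERENCE

Call a set $\mathcal P\subseteq T$ of $k$ centers *locally optimal* if $\mathrm{Cost}(X,\mathcal P)\le2\cdot9^zW$ and no exchange of one center lowers the cost by more than $\delta\,\mathrm{Cost}(X,\mathcal P)/k$. The next lemma is a variant of the isolation argument of Cohen-Addad, Klein & Mathieu (2019).

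**Lemma 4.2.** *Let $\mathcal P$ be locally optimal. For some $r<k$, one can delete $r$ reference centers and reassign their points so that the following hold.*

- *The reassigned points have total cost $O(\delta W)$.*
- *All but at most $m$ centers of $\mathcal P$ are paired with distinct remaining reference centers, and every pair $(p,c)$ satisfies*

$$\mathrm{dist}(p,c)<\delta\nu_c,\qquad\nu_c\le4\,\mathrm{dist}(c,\mathcal P\setminus\{p\}),\tag{2}$$

*where $\nu_c$ is the distance from $c$ to the nearest other remaining reference center.*

### 4.3 FREEZING MOST CENTERS

Let $p_x$ be a center of $\mathcal P$ nearest to $x$, and let $A_x=\mathrm{dist}(x,p_x)$. For $p\in\mathcal P$, let $n_p$ be the number of points with $p_x=p$, and let $g_p=\mathrm{dist}(p,\mathcal P\setminus\{p\})$. Let $\mathcal A$ be a list of at most $s$ guessed centers.

The procedure keeps a set $F\subseteq\mathcal P$ of frozen centers and a set $\mathcal E$ of helper centers. In round $j$ it builds a set $R_j$ of released centers and a set $K_j$ of targets. It does so by accepting *offers* of three kinds.

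- **Merge** $p\in F$ into $f\in\mathcal A\cup(F\setminus\{p\})$, at price $n_p\,\mathrm{dist}(p,f)^z$. This moves $p$ from $F$ to $R_j$. If $f\in F$, it also moves $f$ from $F$ to $K_j$.
- **Drop** $p\in F$, at price $n_p(54g_p)^z$. This moves $p$ from $F$ to $R_j$.
- **Absorb** a set of $1/\beta$ centers of $F$ into some $f\in T$. The price is the maximum of $n_p\,\mathrm{dist}(p,f)^z$ over the set. This moves the set from $F$ to $R_j$ and adds $f$ to $\mathcal E$. These offers exist only if $h\ge1$.

**Algorithm 2** FREEZE$(\mathcal P,\mathcal A,r)$

1. Set $F\leftarrow\mathcal P$ and $\mathcal E\leftarrow\emptyset$.
2. For each member of $\mathcal A$, remove from $F$ a center of $\mathcal P$ nearest to it.
3. Remove from $F$ the $\min\{k,m/\eta\}$ centers $p\in\mathcal P$ with the largest values of $\sum_{x:\,p_x=p}A_x^z$.
4. For $j=1,\dots,J$: start with $R_j=K_j=\emptyset$, and accept a cheapest offer as long as $F\ne\emptyset$ and $|R_j|<m/\delta$.
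5. Using the final $F$ and $\mathcal E$, return for each $j$
$$G_j=\mathcal A\cup\mathcal E\cup F\cup K_j,\qquad b_j=k-\lceil r/2\rceil-|\mathcal A|-|F|-|K_j| .$$

**Lemma 4.3.** *(a) Whenever $b_j\ge0$, the set $G_j\cup{}$*ROUND$(G_j,b_j,h)$ *has at most $k$ centers.*

*(b) Let $\mathcal P$ be locally optimal, and let $r$ be given by Lemma 4.2. For some $\mathcal A$ and $j$, we have $b_j\ge0$ and*

$$\Psi(G_j,b_j,h)\le W+O(\delta W+\mathrm{Win}_s(B)).$$

## 5 APPROXIMATION FOR EVERY COST DISTRIBUTION

**Algorithm 3** WINDOWCLUSTERING$(X,T,k,s,B)$

1. Repeat ROUND$(\emptyset,k,0)$ until the cost is at most twice the value of the program. Extend the result to a set $\mathcal P$ of $k$ centers.
2. While some single exchange lowers the cost by more than $\delta\,\mathrm{Cost}(X,\mathcal P)/k$, perform it.
3. For every $r<k$ and every list $\mathcal A$ of at most $s$ centers of $T$, run FREEZE$(\mathcal P,\mathcal A,r)$. For each $j$ whose program is feasible, form $G_j\cup{}$ROUND$(G_j,b_j,h)$.
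4. Return the cheapest set formed.

**Theorem 5.1.** *For integers $s\ge1$ and $B\ge200$,* WINDOWCLUSTERING *returns at most $k$ centers in expected time $|T|^s\,\mathrm{poly}(N,B)$. For every reference clustering with centers in $T$, their expected cost is at most*

$$W+O\big(W/B+\mathrm{Win}_s(B)\big).$$

Theorems 1.1 and 1.2 follow by trying the values of $B$ and analyzing one close to $1/\phi_s$.

## 6 HARD INSTANCES WITH A PRESCRIBED COST DISTRIBUTION

Take a Gap-3SAT formula, and split its $v$ variables into $\kappa$ groups of size $g$. A *gadget* has one potential center for each group and each assignment to that group. It has $2\Delta$ *tokens* for each variable, covered by all centers of the variable's group. It also has one token for each clause, covered by the centers whose assignments satisfy that clause.

Fix integers $t_1\ge\dots\ge t_L\ge1$ with $L\kappa\le k$, and an integer $\widehat W$. Put

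$$\pi=2^{z/2}-1,\qquad\lambda=2\pi\Delta g\,t_1,\qquad u_l=\lceil\lambda-2\pi\Delta g\,t_l\rceil .$$

The instance has $L$ copies of the gadget and $k-L\kappa$ further potential centers, called *anchors*. Any two potential centers are at distance $1$. The data points are as follows.

- Each token of copy $l$ consists of $t_l$ points. They are at distance $1$ from the centers of that copy that cover the token, and at distance $\sqrt2$ from all other centers.
- There are $u_l$ points located at each center of copy $l$.
- There are $2\widehat W$ points located at each anchor.
- *Filler* points lie at distance $1$ from every center.

The number of fillers is chosen so that the following solution would cost exactly $\widehat W$ if it covered every token: open all anchors, and one center per group in each copy. This number does not depend on which centers are picked. Our choices of parameters will make it nonnegative.

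**Lemma 6.1.** *If every assignment violates at least $U\ge0$ clauses, then every solution costs at least $\min\{2\widehat W,\ \widehat W+\pi U\sum_lt_l\}$.*

## REFERENCES

[CSCD] Anonymous. Clustering on skewed cost distributions. Manuscript.

S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

P. Awasthi, A. Blum, O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. *FOCS*, 2010.

P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean k-means. *SoCG*, 2015.

V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A (2+ε)-approximation algorithm for metric k-median. arXiv:2503.10972, 2025.

V. Cohen-Addad, Karthik C. S., D. Saulpic, C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268, 2026.

V. Cohen-Addad, P. N. Klein, C. Mathieu. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *SICOMP*, 2019.

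V. Cohen-Addad, C. Schwiegelshohn. On the local structure of stable clustering instances. *FOCS*, 2017.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

A. Driemel, J. Höckendorff, I. Psarros, C. Sohler, D. Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.

D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

D. Feldman, M. Monemizadeh, C. Sohler. A PTAS for k-means clustering based on weak coresets. *SoCG*, 2007.

Z. Friggstad, M. Rezapour, M. R. Salavatipour. Local search yields a PTAS for k-means in doubling metrics. *SICOMP*, 2019.

S. Guha, S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 1999.

D. G. Harris, S. Li, T. Pensyl, A. Srinivasan, K. Trinh. Approximation algorithms for stochastic clustering. *JMLR*, 2019. arXiv:1809.02271.

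K. Jain, M. Mahdian, A. Saberi. A new greedy approach for facility location problems. *STOC*, 2002.

Karthik C. S., D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892, 2026.

R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. *STOC*, 2018.

S. Li, O. Svensson. Approximating k-median via pseudo-approximation. *SICOMP*, 2016.

J.-H. Lin, J. S. Vitter. Approximation algorithms for geometric median problems. *IPL*, 1992.

P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems. *SODA*, 2020.

P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

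V. Shenmaier. Polynomial approximate discretization of geometric centers in high-dimensional Euclidean space. *Advances in Data Analysis and Classification*, 2022.

K. Varadarajan, X. Xiao. On the sensitivity of shape fitting problems. *FSTTCS*, 2012.

N. E. Young. K-medians, facility location, and the Chernoff–Wald bound. *SODA*, 2000.

## A RELATED WORK

**Worst-case approximation.** Metric $k$-median is hard to approximate below $1+2/e$ (Jain et al., 2002). Cohen-Addad et al. (2025) obtained ratio $2+\varepsilon$, and a recent preprint reports $1+2/e+\varepsilon$ (OpenAI, 2026). For Euclidean $k$-means, conditional lower bounds nearly match the known schemes with exponential dependence on $k/\varepsilon$ (Cohen-Addad et al., 2026; Karthik & Minzer, 2026).

**Approximation schemes for structured inputs.** Schemes for unbounded $k$ are known in doubling and minor-free metrics (Friggstad et al., 2019; Cohen-Addad, Klein & Mathieu, 2019) and in partially doubling metrics (Driemel et al., 2026). They are also known for stable instances (Awasthi et al., 2010; Cohen-Addad & Schwiegelshohn, 2017). All of these restrict the geometry or the separation of the clusters. The closest work is [CSCD], which to our knowledge is the only earlier one that restricts just the cost distribution. We take from it the question, the enumeration of $s$ centers, and the coreset idea in Lemma 3.1.

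**Spare centers.** Either centers can be deleted cheaply or the instance has useful structure. This alternative underlies the work of Li & Svensson (2016) and Cohen-Addad et al. (2025). Cohen-Addad, Klein & Mathieu (2019, Theorem 2.2 of the arXiv version) showed that a constant fraction of the non-isolated optimal centers can be deleted. Our new step is Lemma 4.3, which uses spare centers to confine the error to one window of ranks.

**Rounding and hardness.** Theorem 2.4 builds on the iterative rounding of Krishnaswamy et al. (2018). Steps 2–4 of ROUND use filtering (Lin & Vitter, 1992) and oversampling (Young, 2000). Reductions from coverage to clustering go back to Guha & Khuller (1999). Manurangsi (2020) proved $N^{\Omega(k)}$ lower bounds under Gap-ETH without prescribing the cost distribution.

## B FLATNESS AND WINDOW COST

*Proof of Lemma 2.3.* For (a), split $(i,B^ti]$ into $t$ consecutive windows of ratio $B$.

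For (b), fix $i\ge s$. Since $w_j\le1/j$, every $j\in(i,2i]$ satisfies $w_j\le2\min\{w_j,1/(2i)\}$. These ranks therefore contribute at most $2\phi$. If $w_{2i}\ge1/(Bi)$, then taking $M=Bi$ would give $\phi\ge i/(Bi)=1/B$, a contradiction. Hence $w_j=\min\{w_j,1/(Bi)\}$ for $j>2i$, and the ranks in $(2i,Bi]$ contribute at most $\phi$.

For (c), every $M$ satisfies

$$\sum_{s<j\le M}\min\{w_j,1/M\}\le\int_0^M\min\{\omega/t,1/M\}\,dt=\omega+\omega\ln(1/\omega).\qquad\square$$

## C CORESET AND POTENTIAL CENTERS

*Proof of Lemma 3.1.* We use two standard facts about sensitivity sampling (Feldman & Langberg, 2011; Varadarajan & Xiao, 2012), each holding with probability $0.999$.

- In time $\tilde O(ndk)$ one can find a distribution $q$ on $X$ such that $\mathrm{dist}(x,\mathcal C)^z\le O(k)\,q_x\,\mathrm{Cost}(X,\mathcal C)$ for all $x$ and all sets $\mathcal C$ of at most $k$ centers.
- Any number $n'\ge\mathrm{poly}(k,d,1/\varepsilon)$ of independent samples from $q$, with weights $1/(n'q_x)$, form an $\varepsilon$-coreset.

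Each $W_j'$ is an average of $n'$ independent variables with mean $W_j$ and values in $[0,O(k)W]$. Its variance is thus $O(kWW_j/n')$. By Cauchy–Schwarz, $\mathbb E\sum_j|W_j'-W_j|=O(kW/\sqrt{n'})$. Take $n'$ at least a large multiple of $k^2/\varepsilon^2$ and apply Markov's inequality. $\square$

*Proof of Lemma 3.2.* Let $\tau=\lceil2\varepsilon^{-1}\ln(1/\varepsilon)\rceil$. Let $T$ contain every point reachable from a point of $X$ by at most $\tau$ steps of the form $c'\leftarrow(1-\varepsilon)c'+\varepsilon x$ with $x\in X$.

Given $c$, start at its nearest data point. While some $x$ has $\|x-c'\|>(1+\varepsilon)\|x-c\|$, step toward that $x$. The squared distance to $c$ becomes

$$(1-\varepsilon)\|c'-c\|^2+\varepsilon\|x-c\|^2-\varepsilon(1-\varepsilon)\|x-c'\|^2\le(1-\varepsilon)\|c'-c\|^2,$$

because $(1-\varepsilon)(1+\varepsilon)^2\ge1$. After $\tau$ steps we have $\|c'-c\|\le\varepsilon\,\mathrm{dist}(c,X)$, and then no such $x$ exists. $\square$

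## D ANALYSIS OF THE WINDOW CLUSTERING ALGORITHM

### D.1 ROUNDING

*Proof of Lemma 4.1.* First let $h=0$. For every $x$ and $\rho\ge0$,

$$\Pr[\mathrm{dist}(x,G\cup S)>\rho]\le v_x\mathbf 1[\mathrm{dist}(x,G)>\rho]+\sum_{f:\,9\,\mathrm{dist}(x,f)>\rho}a_{xf}.$$

Indeed, the left side is zero if $\mathrm{dist}(x,G)\le\rho$. Otherwise the bound follows from Theorem 2.4 and the constraints of the program. Integrating against $z\rho^{z-1}d\rho$ and summing over $x$ bounds the expected cost by the objective value. This argument applies to any feasible solution.

Now let $h\ge1$. Step 3 keeps at most $h/\beta$ balls. Every $T_x$ meets a kept ball of no larger radius, so $\mathrm{dist}(x,S')\le3\rho_x$ always holds. The samples miss $T_x$ with probability at most $(1-\beta/h)^{h/\beta^2}\le e^{-1/\beta}\le\beta$. Thus

$$\mathbb E\,\mathrm{dist}(x,S')^z\le(1+3^z\beta)\rho_x^z .$$

We build a solution of the program with open set $G\cup S'$ and $h=0$. For each $x$, discard the mass $a'_{xf}$ on centers closer than $\rho_x$. This mass is less than $\beta$. Add the rest of the mass $a'_{xf}$ to $v_x$. Then divide $v,a,y$ by $1-\beta$, and cap $a$ and $y$ at $1$.

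The result is feasible with budget $\lceil b/(1-\beta)\rceil$. By the last display, its expected objective value is at most $1+O(\beta)$ times the original value. The case $h=0$ now gives the cost bound. Finally,

$$|S|\le\lceil b/(1-\beta)\rceil+h/\beta+h/\beta^2\le(1+2\beta)b+2h/\beta^2.\qquad\square$$

### D.2 PAIRING

Write $\ell_x=A_x+O_x$. Then $\mathrm{dist}(p_x,c_x)\le\ell_x$ and $\sum_x\ell_x^z=O(W)$.

Let $\mathrm{nn}(c)$ be a nearest other reference center to $c$. Call a set of reference centers *independent* if it never contains both $c$ and $\mathrm{nn}(c)$. In the graph with edges $\{c,\mathrm{nn}(c)\}$, every subgraph has a vertex of degree at most two. The graph is therefore 3-colorable, and every set has an independent subset of at least a third of its size.

*Proof of Lemma 4.2.* Let $\nu^0_c=\mathrm{dist}(c,\mathrm{nn}(c))$. Call $c$ *crowded* if $\mathrm{dist}(c,\mathcal P)\ge\delta\nu_c^0$. Let $\chi$ be the number of crowded centers, and set $r=\lfloor\eta\chi\rfloor$.

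Take an independent set of at least $\chi/3$ crowded centers. Delete the $r$ members with the smallest values of $\sum_{x:\,c_x=c}\ell_x^z$. These values add up to $O(\eta W)$. Reassign each point $x$ of a deleted center $c$ to $\mathrm{nn}(c)$. Its new distance is at most $O_x+\mathrm{dist}(c,\mathcal P)/\delta\le2\ell_x/\delta$. The reassigned points therefore cost $O(\eta\delta^{-z}W)=O(\delta W)$.

Map every center of $\mathcal P$ to a nearest original reference center. If $c$ is not crowded, its nearest center in $\mathcal P$ maps to $c$. So at most $\chi$ reference centers have no preimage. Both solutions have $k$ centers, so at most $\chi$ reference centers have two or more preimages.

Pair $c$ with $p$ if $c$ is not crowded, $p$ is its only preimage, and $c\ne\mathrm{nn}(c')$ for every deleted $c'$. At most $2\chi+r\le3\chi\le m$ centers of $\mathcal P$ remain unpaired.

Consider a pair $(p,c)$. We have $\mathrm{dist}(p,c)<\delta\nu_c^0\le\delta\nu_c$. Every $p'\ne p$ maps to a center other than $c$, so $\nu_c^0\le2\,\mathrm{dist}(c,p')$. If $\mathrm{nn}(c)$ was deleted, then $\mathrm{nn}(\mathrm{nn}(c))$ remains, differs from $c$, and lies within $2\nu_c^0$ of $c$. Hence $\nu_c\le2\nu_c^0$ in all cases, which proves (2). $\square$

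For the rest of Appendix D, the symbols $\mathcal C,c_x,O_x,\ell_x,\mathrm{nn}$ refer to the modified clustering, which has $k-r$ centers. Ranks, $W$ and $\mathrm{Win}_s$ still refer to the original one. We have $\sum_xO_x^z\le W+O(\delta W)$ and $\sum_x\ell_x^z=O(W)$.

We record three facts about a pair $(p,c)$. First, (2) gives $\nu_c\le4\delta\nu_c+4g_p$, so

$$\nu_c\le5g_p,\qquad\mathrm{dist}(p,c)<5\delta g_p.\tag{3}$$

By (2) and (3), each member of a pair is the unique nearest center to the other in its own solution.

Second, suppose exactly one of $p_x=p$ and $c_x=c$ holds. Then

$$\nu_c\le4\ell_x,\qquad\mathrm{dist}(p,c)\le4\delta\ell_x.\tag{4}$$

If $c_x=c$, this follows directly from (2). If $p_x=p$, it follows from $\nu_c\le\mathrm{dist}(c,c_x)\le\delta\nu_c+\ell_x$.

Third, exchange $p$ for $c$, and send all points of $p$ to $c$. Local optimality and (4) give

$$\sum_{x:\,p_x=p,\ c_x=c}(A_x^z-O_x^z)\le O(\delta)\Big(\frac Wk+\sum_{x:\,p_x=p}\ell_x^z\Big).\tag{5}$$

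### D.3 FREEZING

*Proof of Lemma 4.3(a).* If $h\ge1$, then $1/\beta\le r\le m/\delta$. So every round has $|R_j|\le2m/\delta$ and $|K_j|\le m/\delta$, whether or not absorb offers exist. Since $\eta\le\delta^2$ and $\delta\le1/200$,

$$k-|F|-|\mathcal A|\le m/\eta+3Jm/\delta\le\eta^{-3}(r+1).\tag{6}$$

The right side also bounds $b_j$ and $\sum_j|R_j|$.

If $h=0$, then $\mathcal E$ is empty and ROUND adds at most $b_j$ centers, so the claim holds. If $h\ge1$, then $|\mathcal E|\le\beta\eta^{-3}(r+1)\le2\eta r$, and similarly $2\beta b_j\le4\eta r$ and $2h/\beta^2\le2\eta r$. By Lemma 4.1, the number of centers is at most $k-r/2+8\eta r\le k$. $\square$

*Proof of Lemma 4.3(b).* Let $\mathcal A$ list the centers of $\mathcal C$ of rank at most $s$. Let $\mathcal H$ consist of those of rank at most $h$. We construct a set $\mathcal M$ that, together with $\mathcal H$, certifies the bound on $\Psi$.

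**Step 1: the output of FREEZE.** The sets $K_j$ are disjoint. So we can fix a round $j$ for which $K_j$ has at most $\lfloor m/J\rfloor=\lfloor(r+1)/5\rfloor\le r/4$ unpaired centers.

Let $\mu$ be the price of the last accepted offer, or $0$ if there was none. Offers only disappear during the procedure. Hence every accepted offer has price at most $\mu$, and every offer still available at the end has price at least $\mu$.

Every center that stays in $F$ after step 3 of FREEZE serves cost at most $\eta\,\mathrm{Cost}(X,\mathcal P)/m$. So every set $Y\subseteq F\cup R_j$ with $|Y|\le m$ satisfies

$$\delta^{-z}\sum_{x:\,p_x\in Y}A_x^z=O(\delta W).\tag{7}$$

**Step 2: window centers.** Call $c\in\mathcal C$ a *window center* if it is not in $\mathcal A\cup\mathcal H$ and is not paired with a center of $F$. Let $i=\max\{s,h\}$. Every window center has rank greater than $i$.

We have $r+1\le\eta^{-9}(h+1)\le2\eta^{-9}i$. By (6), the number of window centers is at most

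$$k-|F|+m\le s+2\eta^{-3}(r+1)\le(\eta^{-13}-1)\,i.$$

Let $V$ be the sum of $O_x^z$ over the points of window centers. Lemma 2.3(a) gives

$$V\le\mathrm{Win}_s(\eta^{-13})+O(\delta W)=O(\mathrm{Win}_s(B)+\delta W).\tag{8}$$

**Step 3: wrongly frozen centers save cost.** Define

$$Q=\{p\in F:\ g_p\le4\,\mathrm{dist}(p,\mathcal C)\},\qquad Q'=\{p\in Q:\ n_p\,\mathrm{dist}(p,f)^z\ge\mu\ \text{ for all }f\in\mathcal H\},$$

and let $q=|Q'|$. By (3), the centers of $Q$ are unpaired, so $|Q|\le m$. No absorb offer of price below $\mu$ remains, so each $f\in\mathcal H$ excludes fewer than $1/\beta$ centers from $Q'$. Thus $|Q|-q\le h/\beta\le r/4$.

Take $p\in Q'$ and a point $x$ with $p_x=p$. There are four cases.

- If $c_x\in\mathcal H$, the definition of $Q'$ gives $\mu\le n_p\ell_x^z$.
- If $c_x\in\mathcal A$, the offer to merge $p$ into $c_x$ gives the same bound.
- If $c_x$ is paired with $p'\in F$, then $p'\ne p$. The offer to merge $p$ into $p'$, together with (4), gives $\mu\le n_p(1+4\delta)^z\ell_x^z$.
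- Otherwise $c_x$ is a window center. The offer to drop $p$ gives $\mu\le n_p(54g_p)^z\le n_p(216\,\ell_x)^z$.

Divide by $n_p$, and sum over the points of $p$ and then over $p\in Q'$. (If some $p\in Q'$ has $n_p=0$, its drop offer forces $\mu=0$, and the next bound is trivial.) Applying (1) to $\ell_x=O_x+A_x$ and using (7), we get

$$(1+\delta)\,q\mu\le\sum_{x:\,p_x\in Q}O_x^z+O(V+\delta W).\tag{9}$$

**Step 4: the set $\mathcal M$.** Let $p$ be a center of $F\setminus Q$ or a paired center of $K_j$. Then $\mathrm{dist}(p,\mathcal C)<g_p/4$. Choose a nearest $c\in\mathcal C$, and say that $p$ *replaces* $c$.

Here $p$ is the unique nearest center of $\mathcal P$ to $c$. So distinct centers replace distinct centers. By step 2 of FREEZE, no center of $\mathcal A$ is replaced. If either of $p$ and $c$ is paired, then they are paired with each other.

Next we choose a set $Z$ of $q$ centers to delete. If $q=0$, let $Z=\emptyset$. Otherwise $F\ne\emptyset$, so round $j$ was completed and $R_j$ has at least $m/\delta-m$ paired centers. Their partners include an independent set of size at least $m/(6\delta)$. Let $Z$ consist of the $q\le m$ members of this set with the smallest values of $\sum_{x:\,c_x=c}\ell_x^z$. Then

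$$\sum_{x:\,c_x\in Z}\ell_x^z=O(\delta W).\tag{10}$$

The nearest center of $\mathcal P$ to a member of $Z$ lies in $R_j$. So members of $Z$ are neither replaced nor in $\mathcal A$.

Let $\mathcal M$ consist of the centers of $\mathcal C$ that are not in $\mathcal A$, not replaced and not in $Z$. Then

$$|\mathcal M|\le(k-r)-|\mathcal A|-(|F|-|Q|)-(|K_j|-r/4)-q\le k-r/2-|\mathcal A|-|F|-|K_j| .$$

By integrality, $|\mathcal M|\le b_j$. In particular $b_j\ge0$.

**Step 5: the cost.** Let $\psi_x=\min\{\mathrm{dist}(x,G_j\cup\mathcal H),\,9\,\mathrm{dist}(x,\mathcal M)\}$. Every $c\in\mathcal C\setminus Z$ satisfies

$$\psi_x\le9\,\mathrm{dist}(x,c)+A_x.\tag{11}$$

This is clear for $c\in\mathcal A\cup\mathcal M$. If $p$ replaces $c$, then $\mathrm{dist}(c,p)\le\mathrm{dist}(c,p_x)$, so $\mathrm{dist}(x,p)\le2\,\mathrm{dist}(x,c)+A_x$.

Put each point in the first of the following classes that applies.

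*Class 1: $p_x$ is an unpaired center of $F$.* Then $\psi_x\le A_x$, and by (7) the class contributes $O(\delta W)$ to $\sum_x\psi_x^z$. It contains every point with $p_x\in Q$.

*Class 2: $p=p_x$ is the partner of some $c\in Z$.* The center $p$ was released at a price of at most $\mu$. If it was merged or absorbed into $f$, then $f\in G_j$, so $\psi_x\le A_x+\mathrm{dist}(p,f)$. If it was dropped, then (3) gives $\mathrm{dist}(x,\mathrm{nn}(c))\le A_x+6g_p$. Since $\mathrm{nn}(c)\notin Z$, (11) gives $\psi_x\le10A_x+54g_p$. In every case

$$\psi_x\le(\mu/n_p)^{1/z}+10A_x .$$

By (1) and (7), the class contributes at most $(1+\delta)q\mu+O(\delta W)$.

*Class 3: $c_x\in Z$.* Now $p_x$ is not the partner of $c_x$. So (4) gives $\mathrm{dist}(x,\mathrm{nn}(c_x))\le5\ell_x$. By (11) and (10), the class contributes $O(\delta W)$.

*Class 4: $c_x$ is replaced by its partner $p$.* If $p_x\ne p$, then (4) gives $\psi_x^z\le O_x^z+O(\delta)\ell_x^z$. If $p_x=p$, then $\psi_x\le A_x$. All points in the sum on the left of (5) for this pair belong to Class 4. Summing (5) over the pairs concerned, the class contributes at most its own sum of $O_x^z$, plus $O(\delta W)$.

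*Class 5: $c_x\in\mathcal A\cup\mathcal H$.* Then $\psi_x\le O_x$.

*Class 6: all other points.* Every center paired with a center of $F$ is replaced by its partner, so here $c_x$ is a window center. If $c_x\in\mathcal M$, then $\psi_x\le9O_x$. Otherwise $c_x$ is replaced by an unpaired $p\in F$, and $p_x\ne p$ because $x$ is not in Class 1. Then

$$4\,\mathrm{dist}(p,c_x)<g_p\le\mathrm{dist}(p,p_x)\le2\,\mathrm{dist}(x,p).$$

The triangle inequality now gives $\psi_x\le\mathrm{dist}(x,p)\le2O_x$. So the class contributes $O(V)$.

Adding the six classes and using (9) and (8),

$$\sum_x\psi_x^z\le\sum_{x:\,p_x\notin Q}O_x^z+(1+\delta)q\mu+O(V+\delta W)\le W+O(\delta W+\mathrm{Win}_s(B)).\qquad\square$$

## E PROOFS OF THE APPROXIMATION THEOREMS

*Proof of Theorem 5.1.* Let $\mathrm{OPT}\le W$ be the optimal cost with centers in $T$. The program in step 1 has value at most $9^z\,\mathrm{OPT}$. By Lemma 4.1 and Markov's inequality, step 1 takes at most two trials in expectation. It ends with cost at most $2\cdot9^z\,\mathrm{OPT}$. Step 2 therefore makes $O(k/\delta)$ exchanges, and it ends with a locally optimal set.

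A cheapest absorb offer is found by sorting $F$ once for each $f\in T$, so FREEZE takes polynomial time. Step 3 calls ROUND at most $O(kJ|T|^s)$ times. Every set formed has at most $k$ centers by Lemma 4.3(a). Lemmas 4.3(b) and 4.1 give the cost bound. $\square$

*Proof of Theorem 1.1.* We may assume $s\le k$. Run WINDOWCLUSTERING for every integer $B\in[200,k+200]$. Also form $\mathcal A\cup{}$ROUND$(\mathcal A,k-s,0)$ for every $\mathcal A\in T^s$. Return the best result.

Use an optimal clustering with distribution $w$ as the reference, and write $\phi=\phi_s(w)$.

- If $\phi\ge1/200$, apply Theorem 5.1 with $B=200$. The error is $O(W)=O(\phi W)$.
- If $(k+200)\phi<1$, then Lemma 2.3(b) gives $\sum_{j>s}W_j\le3\phi W$. For the $s$ most expensive centers $\mathcal A$, we have $\Psi(\mathcal A,k-s,0)\le W+9^z\cdot3\phi W$, and Lemma 4.1 applies.
- Otherwise the largest integer $B$ with $B\phi<1$ is in the range tried, and $1/B\le2\phi$. Apply Theorem 5.1 and Lemma 2.3(b).

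The excess over the optimum is nonnegative, and in each case its expectation is $O(\phi W)$. Markov's inequality, applied to the excess and to the running time, completes the proof. $\square$

*Proof of Theorem 1.2.* Compute $X'$ by Lemma 3.1, and apply Lemma 3.2 to $X'$ to get $T$. Pad $T$ to size $k$ if necessary. Run WINDOWCLUSTERING on $(X',T)$ for every integer $B\in[200,200+1/\varepsilon]$, and keep the best result on $X'$.

As the reference, restrict the optimal clustering to $X'$ and move its centers into $T$ by Lemma 3.2. The increases in the individual cluster costs total $O(\varepsilon W)$. Raising entries of a vector raises each of its order statistics, by the same total amount. So every window cost grows by at most $O(\varepsilon W)$.

Write $\phi=\phi_s(w)$. Consider the largest $B$ in the range with $B\phi<1$, or $B=200$ if there is none. By Theorem 5.1 and Lemma 2.3(b), the expected cost on $X'$ is at most $(1+O(\varepsilon+\phi))W$. The coreset property transfers this bound to $X$. Apply Markov's inequality as before, and rescale $\varepsilon$. $\square$

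## F PROOFS OF THE LOWER BOUNDS AND COROLLARIES

*Proof of Lemma 6.1.* A solution that omits an anchor costs at least $2\widehat W$. Otherwise it opens $\kappa+d_l$ centers in copy $l$, where $\sum_ld_l\le0$. If $U_l$ tokens of copy $l$ are uncovered, its cost is exactly

$$\widehat W+\sum_l(\pi t_lU_l-u_ld_l).$$

Fix a copy $l$, and suppose that $e$ of its groups have no open center. These groups leave $2\Delta ge$ variable tokens uncovered. Select one open center in each other group, and extend the selection to a full assignment. This assignment violates at least $U$ clauses. There are $d_l+e\ge0$ unselected open centers, and each covers at most $\Delta g$ of these clauses. Hence, for every $\sigma\in[\Delta g,2\Delta g]$,

$$U_l\ge U-\Delta g(d_l+e)+2\Delta ge\ge U-\sigma d_l .$$

Since $\pi\Delta\ge1$, the value $\sigma=(\lambda-u_l)/(\pi t_l)$ lies in this interval. It gives $\pi t_lU_l-u_ld_l\ge\pi t_lU-\lambda d_l$. Sum over $l$ and use $\sum_ld_l\le0$. $\square$

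*Proof of Theorem 1.3.* Let $\Lambda$ be a common denominator of $w$, and let $C=\lceil3+2\pi\rceil$. We choose the parameters of Section 6.

- For (a), take $g=1$ and $\kappa=v=s$. Let $M\le k$ attain the maximum defining $\phi_s(w)$. Put $\theta_l=\min\{w_{ls},1/M\}$ for $1\le l\le\lfloor M/s\rfloor$, and let $L$ be the number of positive $\theta_l$. Since $w$ is nonincreasing, $\phi_s(w)\le\sum_l\kappa\theta_l\le1$.
- For (b), pad the formula with unused variables so that $\kappa$ divides $v$. For large $v$ this at most halves $\xi$. Take $L=M=1$ and $\theta_1=w_\kappa$, so that $\sum_l\kappa\theta_l=\kappa w_\kappa\le1$.

In both cases set $\widehat W=C\Delta gM\Lambda$ and $t_l=M\Lambda\theta_l$. These are integers.

*The number of fillers is nonnegative.* A gadget has at most $3\Delta v$ tokens. So the covered tokens cost at most $3\Delta v\sum_lt_l\le3\widehat W/C$. In (b) we have $u_1=0$. In (a), at most $M$ gadget centers are closed, and each carries $u_l\le\lambda\le2\pi\widehat W/(CM)$ points. The total is at most $\widehat W$.

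*The distances can be realized.* Set all unspecified distances between distinct locations to $1$. All nonzero distances then lie in $\{1,\sqrt2\}$, so they form a metric.

For (a), use instead the following Euclidean points, with $\sqrt2$ as the unit of length. Centers are distinct standard basis vectors, and the fillers lie at one further basis vector. A token is the sum of the at most three centers that cover it, padded in fresh coordinates to have exactly three ones. Its squared distance is $2$ from a covering center and $4$ from any other center, as required.

*Satisfiable formulas.* Open the anchors, and in every copy open the centers of a satisfying assignment. This solution costs $\widehat W$, which is optimal by Lemma 6.1 with $U=0$.

Give the centers of copy $l$ the ranks in $((l-1)\kappa,l\kappa]$, and give the anchors the remaining ranks. A center of copy $l$ serves at most $3\Delta g$ tokens, at a cost of at most $3\Delta g\,t_l\le\widehat Ww_{l\kappa}$. Every other point of positive cost is at distance $1$ from all open centers. We can distribute these points so that the cluster of rank $j$ costs exactly the integer $\widehat Ww_j$. So the instance has cost distribution $w$.

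*The gap.* Suppose instead that every assignment violates at least $\xi v/2$ clauses. By Lemma 6.1, every solution costs at least

$$\widehat W\min\Big\{2,\ 1+\frac{\pi\xi}{2C\Delta}\sum_l\kappa\theta_l\Big\}.$$

For small enough $\gamma$, an algorithm with the stated ratio distinguishes the two cases. We run it for its allotted time and evaluate the cost of its output.

In (a), the construction is polynomial in $k$ and $\Lambda$. In (b), $w$ is fixed and $N\le2^{v/\kappa}\,\mathrm{poly}(v)$. Since $\kappa\ge1/\gamma$, building the instance and running the algorithm take time $2^{O(\gamma v)}\,\mathrm{poly}(v)$. For small $\gamma$ this contradicts Gap-ETH. $\square$

*Proof of Corollary 1.4.* Suppose the limit is zero. By Lemma 2.3(c), for each $\varepsilon>0$ there is an $s$ with $\phi_s(w)\le\varepsilon$ for all $w\in\mathcal F$. Theorem 1.1 then gives a PTAS, with no complexity assumption.

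Otherwise there is an $\omega>0$ such that, for arbitrarily large $\kappa$, some $w\in\mathcal F$ has $\kappa w_\kappa\ge\omega$. A PTAS would achieve ratio $1+\gamma\omega$ in time $O(N^a)$ for a fixed $a$. Taking $\kappa\ge\max\{1,a\}/\gamma$ contradicts Theorem 1.3(b). $\square$

*Proof of Corollary 1.5.* The upper bounds follow from Theorem 1.1.

- For $\alpha>1$, we have $\phi_s\le\sum_{j>s}w_j=O(s^{1-\alpha})$.
- For $\alpha=1$, we have $jw_j=O(1/\log k)$, so Lemma 2.3(c) gives $\phi_1=O(\log\log k/\log k)$.
- For $\alpha<1$, use $\phi_1\le1$.

For the lower bounds, take $w_j$ proportional to $\lceil(k/j)^\alpha\rceil$. This distribution is Zipfian, and its denominator is polynomial in $k$.

- For $\alpha>1$, apply Theorem 1.3(b) with $\kappa=k=\Theta(\varepsilon^{-1/(\alpha-1)})$.
- For $\alpha<1$, apply Theorem 1.3(a) with $k=2s$. Taking $M=k$ shows that $\phi_s=\Omega(1)$.
- For $\alpha=1$, apply Theorem 1.3(a) with $k=s^2$. Taking $M=k$ gives

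$$\phi_s=\Omega\Big(\sum_{k/\ln k<j\le k}\frac1{j\ln k}\Big)=\Omega\Big(\frac{\log\log k}{\log k}\Big).\qquad\square$$
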